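# Exact Minimum Cost Maximum Flow Without Time Discretization in FIFO Dynamic Networks with Limited Bunching and Capacity Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract—** A flow leaves a source at one instant, never waits, and must reach a sink by a deadline. The arcs have time-varying first-in-first-out (FIFO) delays and positive time-varying capacities. The task is to find a maximum fractional flow of minimum total travel time. Mi and Zhang proposed to solve this problem by augmenting paths, without discretizing time. We show that their method can miss the optimum, and that the problem is NP-hard with constant delays and capacities 1 and 2. We then give an exact algorithm whose running time is polynomial in the input length and two parameters. One is the maximum flow value divided by the least capacity. The other is the bunching number, which bounds how many trips along one path can occupy an arc, or arrive, together. Apart from its effect on these parameters, the deadline enters only through its encoding length. Neither parameter can be dropped unless P = NP. The main step is to show that an optimal flow is concentrated at only polynomially many times per node, even in networks with cycles.

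**Index Terms—** Minimum cost maximum flow, continuous-time dynamic network, zero waiting, aggregate capacity, constraint generation.

## I. Introduction

Travel times and capacities in transport and communication networks change during the day, and many of these networks have no room to store traffic at their nodes. A batch released at one moment can then pass a bottleneck only by spreading over routes of different durations. Such routes can produce exponentially many arrival times. The basic question is whether the few times that matter can be found without listing the others.

The classical approach is the time-expanded network of Ford and Fulkerson [10]. Cai et al. [4] and Miller-Hooks and Stock Patterson [14] gave exact algorithms for time-varying data in discrete time, with running times that grow polynomially with the horizon. Melkonian [12] studied capacities that bound the total flow present on an arc. He proved NP-hardness and gave a time-expanded linear program.

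Coarser expansions yield approximation schemes for constant data [9], including one for Melkonian's capacities [7]. Chawla and Sheridan [5] gave an exact condensed expansion for a special case with changing capacities. Dynamic discretization discovery [3] refines a partial expansion until optimality is certified, but its general termination argument rests on the size of the full expansion.

For a single vehicle, no expansion is needed. Under the FIFO condition, Dijkstra's method finds a fastest path [8], [15]. Without waiting, this fails when arcs can be closed or FIFO is violated [2], [18]. Indeed, Bläsius et al. [2] showed that one capacity change makes maximum dynamic flow NP-hard. Since a flow closes the arcs that it saturates, the step from one path to a flow is not routine.

Mi and Zhang [13] addressed this step for a flow with one departure time, no waiting, FIFO delays and positive capacities. They asserted that successive shortest paths give a minimum cost maximum flow, in time polynomial in the network size, the largest capacity and the number of pieces of the data. Example 1 below shows that this is false under their capacity constraint. Theorem 15 shows that no algorithm has such a bound unless P = NP.

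We give a correct algorithm and identify what its running time must depend on. Let $\rho$ be the maximum flow value divided by the least capacity. For a network with $m$ arcs, $\rho\le m\,c_{\max}/c_{\min}$. Let $D$ be the bunching number of Definition 4. For FIFO networks with positive capacities, we prove the following.

- The fractional problem can be solved exactly in time polynomial in the input length, $\rho$ and $D$ (Theorem 11). Cycles are allowed, and $D$ need not be known.
- If $D=1$ and the capacities are integers, an integral optimum of value $F^*$ can be found with $O(mF^*(F^*+m+n\log n))$ operations, where $n$ is the number of nodes (Theorem 13). This covers arbitrary strictly FIFO delays when capacities bound the flow entering an arc at each instant.
- On acyclic networks, the first result extends to several commodities (Theorem 14). Multicommodity flows over time are NP-hard in general [11].

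Removing $D$, $\rho$, positivity or FIFO from the hypotheses makes the problem NP-hard (Theorem 15). To our knowledge, no exact algorithm with such bounds was known, even for $D=1$.

The algorithm enforces capacities only during selected time intervals and adds intervals as overloads appear. Two of its ideas come from elsewhere. Following an individually optimal route unless a conflict lies ahead is the principle of subdimensional expansion [17]. Bounding the number of rounds by the size of a set of constraints that determines the optimum is Clarkson's argument [6]. The main new ingredient is Theorem 9. It bounds both that set and the number of intervals added in each round.

Section II defines the problem and the bunching number. Section III describes the algorithm. Section IV proves its correctness and running time, together with the variants and the hardness results. Section V concludes.

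## II. Problem Formulation and Basic Concepts

### A. The Dynamic Network and Its Flows

**Definition 1 (dynamic network).** A dynamic network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs, a source $v_s$, a sink $v_d\ne v_s$ without outgoing arcs, a departure time $t_s\ge0$ and a deadline $T$. Each arc $e$ has three functions on $[0,\infty)$.

- The *delay* $w_e$ is bounded below by a positive constant. The arrival function $a_e(t)=t+w_e(t)$ is nondecreasing, which is the FIFO condition. The network is *strictly FIFO* if every $a_e$ is strictly increasing.
- The *release time* $b_e(t)\ge t$ is nondecreasing. Flow entering $e$ at time $t$ *holds* $e$ during $I_e(t)=[t,b_e(t)]$.
- The *capacity* $c_e$ is a positive step function with finitely many pieces.

The choice $b_e=a_e$ gives the *occupancy capacities* of [12], [13]. The choice $b_e(t)=t$ gives *entry capacities*, which are the usual capacities in discrete time. We write $c_{\min}$ and $c_{\max}$ for the extreme capacity values.

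The input has length $N$. It lists $G$, $t_s$, $T$ and the pieces of the capacities, with rational numbers. We assume that $a_e$ and $b_e$ map rationals to rationals and can be evaluated in polynomial time. We also assume that one evaluation increases the size $\log\max(|p|,q)$ of its argument $p/q$ by at most a polynomial in $N$. Piecewise linear functions with rational coefficients qualify, also after rounding up to integers.

For a walk $P$, let $a_P$ be the composition of its arrival functions. The *level* of a node-time pair is
$$\lambda(v,t)=\min\{a_P(t): P\text{ is a walk from }v\text{ to }v_d\},$$
with $\lambda(v_d,t)=t$ and $\min\emptyset=\infty$. By FIFO, a finite level is attained by a simple path and is computed by Dijkstra's method [8], [15]. The level is nondecreasing in $t$. Moreover,
$$\lambda(v,t)\le\lambda(u,a_e(t))\quad\text{for each arc }e=(v,u).\tag{1}$$

**Definition 2 (time-expanded graph).** A pair $(v,t)$ is *live* if $\lambda(v,t)\le T$ and $t=a_P(t_s)$ for some walk $P$ from $v_s$ to $v$. If $e=(v,u)$ and both $(v,t)$ and $(u,a_e(t))$ are live, the *traversal* $(e,t)$ leads from the first pair to the second. Live pairs and traversals form a finite acyclic graph $X$.

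We put $x_s=(v_s,t_s)$ and assume that it is live, since otherwise nothing can be sent. Live pairs $(v_d,t)$ are called *sink pairs*. The whole graph $X$ is used only in the analysis.

**Definition 3 (feasible flow).** A *flow* assigns a value $f(e,t)\ge0$ to each traversal, with conservation at every live pair other than $x_s$ and the sink pairs. Its value $Val(f)$ is the amount leaving $x_s$. Its cost and its load on $e$ at time $\tau$ are
$$\phi(f)=\sum_{(e,t)}w_e(t)f(e,t),\qquad f_e(\tau)=\sum_{t:\ \tau\in I_e(t)}f(e,t).$$
The flow is *feasible* if $f_e(\tau)\le c_e(\tau)$ for all $e$ and $\tau$.

Every flow decomposes into paths of $X$ from $x_s$ to sink pairs. A path ending at $(v_d,\theta)$ costs $\theta-t_s$ per unit.

**Problem 1.** Find a feasible flow of maximum value $F^*$ and, among such flows, one of minimum cost.

Put $\rho=F^*/c_{\min}$. A fastest simple path can carry $c_{\min}$, and all flow holds an arc leaving $v_s$ at time $t_s$. Hence $1\le\rho\le m\,c_{\max}/c_{\min}$.

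**Example 1.** Take $t_s=0$, $T=6$ and occupancy capacity 1 on each of the following arcs:

- $(v_s,u)$ with delay 1;
- two parallel arcs $(u,v)$ with delays 1 and 3;
- $(v_s,v)$ with delay 3;
- $(v,v_d)$ with delay $3/2$.

The three routes reach $v$ at times 2, 3 and 4. Let $y_2,y_3,y_4\ge0$ be their amounts. Feasibility means
$$y_2+y_4\le1,\qquad y_2+y_3\le1,\qquad y_3+y_4\le1.$$
The first constraint comes from $(v_s,u)$ and the others from $(v,v_d)$. Thus $F^*=3/2$. The augmentations and the cut capacities of [13] are integers. So its algorithm does not find a maximum flow here, and none of its cuts has capacity $F^*$.

### B. The Bunching Number

A *path* of $G$ will mean a nonempty walk whose arcs have distinct tails. A *trip along* $P$ is a directed path of $X$ whose sequence of arcs is $P$. It is determined by its starting time.

**Definition 4 (bunching number).** The bunching number $D$ is the least positive integer such that, for every path $P$ of $G$ and every time $\tau$:

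- (B1) at most $D$ trips along $P$ hold the last arc of $P$ at time $\tau$;
- (B2) at most $D$ trips along $P$ end at time $\tau$.

In particular, at most $D$ traversals hold a given arc at a given time.

**Observation 5.**

1. *A strictly FIFO network with entry capacities has $D=1$.*
2. *Suppose that all live times are integers, that $b_e(t)-t\le\eta$, and that $w_e(t')\ge w_e(t)-\Delta$, for all $e$ and all $t\le t'$. Then $D\le\eta+n\Delta+1$.*

*Proof:* In the first case, distinct trips along a path are at distinct times at every position. In the second case, each arc reduces the gap between two trips by at most $\Delta$. Two trips counted together in (B1) or (B2) therefore start at most $\eta+n\Delta$ apart. ■

**Lemma 6.** *For each node $v$ and each $\theta$, at most $D$ live pairs $(v,t)$ have level $\theta$.*

*Proof:* This is clear for $v=v_d$. Otherwise, let $t$ be the latest such time, and let $P$ be a fastest simple path from $(v,t)$. Any other such time $t'$ satisfies $\theta\le a_P(t')\le a_P(t)=\theta$. All these times start trips along $P$ that end at $\theta$, so (B2) applies. ■

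## III. Algorithm Scheme

From here through Theorem 11, we scale the capacities so that $c_{\min}=1$, and hence $F^*=\rho$. We first fix an integer $F\ge1$ and consider flows of value at most $F$. Table I lists the main notation.

**TABLE I: Main notation**

| Symbol | Meaning |
|---|---|
| $\lambda(x)$ | Earliest arrival at the sink from the pair $x$, ignoring capacities |
| $R(x)$ | Default route from $x$ |
| $Q$ | Traversals during which capacities are enforced |
| $f_Q$ | Best flow under these capacity constraints |
| $X_Q$ | Subgraph of $X$ that contains the support of $f_Q$ |
| $f^*$ | Best feasible flow of value at most $F$ |

### A. The Relaxed Problem

Fix an order of the arcs. At a live pair $x$ that is not a sink pair, the *preferred* traversal is the first one whose head has level $\lambda(x)$. Following preferred traversals gives the *default route* $R(x)$, which ends at $(v_d,\lambda(x))$. All its pairs have the same level, so it has fewer than $nD$ traversals by Lemma 6.

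Let $Q$ be a set of traversals. Time $\tau$ is *guarded on $e$* if $\tau\in I_e(t)$ for some $(e,t)\in Q$. A flow is *$Q$-feasible* if its value is at most $F$ and it respects the capacity of each arc at the times guarded on that arc. The $Q$-feasible flows form a nonempty polytope.

Ties must be broken in the same way for every $Q$. The *key* of a flow consists of $-Val(f)$, then $\phi(f)$, then its values on the non-preferred traversals, ordered by time and arc. One flow is *better* than another if its key is lexicographically smaller.

The key is linear in the flow. It also determines the flow, since conservation gives the values on preferred traversals in topological order. Hence there is a unique best $Q$-feasible flow $f_Q$. When $Q$ contains all traversals, we call this flow $f^*$. It is the best feasible flow of value at most $F$.

Given $Q$ and $f=f_Q$, a traversal $(e,t)$ is *blocked* if $f_e(\tau)=c_e(\tau)$ for some $\tau\in I_e(t)$ guarded on $e$.

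**Lemma 7.** *Let $W$ and $R$ be paths of $X$ from the same pair to sink pairs. Suppose that $f_Q$ is positive on every traversal of $W$, and that no traversal of $R$ is blocked. Then moving a sufficiently small amount from $W$ to $R$ gives a $Q$-feasible flow of the same value.*

*Proof:* Conservation, nonnegativity and the value are preserved. A load can increase only when a traversal of $R$ holds the arc. If that time is guarded, the constraint has positive slack. Loads and capacities take finitely many values, so these slacks have a positive minimum. ■

### B. The Reduced Graph

A traversal $(e,t)$ is *$Q$-exposed* if $I_e(t)$ contains a time guarded on $e$. A live pair $x$ is *critical* if $R(x)$ contains a $Q$-exposed traversal. Algorithm 1 branches only at critical pairs.

**Algorithm 1: Solve the relaxed problem**

**Input:** the network, $F$ and $Q$. **Output:** $f_Q$.

1. Start with the graph $X_Q$ consisting of $x_s$.
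2. While $X_Q$ has an unprocessed pair $x$ that is not a sink pair, compute $R(x)$. If $x$ is critical, add all traversals leaving $x$, with their heads. Otherwise, add only the preferred traversal and its head.
3. By linear programming, find the best $Q$-feasible flow supported on $X_Q$, and return it.

An arc leaving a live pair gives a traversal exactly when its head has level at most $T$. The algorithm therefore never has to decide whether an arbitrary pair is reachable.

**Lemma 8.** *There are at most $2D|Q|$ $Q$-exposed traversals. The graph $X_Q$ has at most $nD(2mD^2|Q|+1)$ traversals, and Algorithm 1 returns $f_Q$.*

*Proof:* Let $(e,t)\in Q$, and suppose that $I_e(t')$ meets $I_e(t)$. If $t'\le t$, then $I_e(t')$ contains $t$. If $t'>t$, it contains $b_e(t)$, because $b_e$ is nondecreasing. By (B1), there are at most $2D$ such traversals $(e,t')$. This proves the first claim.

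A critical pair has the same level as the tail of an exposed traversal. Thus the critical pairs lie on at most $2D|Q|$ levels. By Lemma 6, at most $2mD^2|Q|$ traversals leave them. Every other traversal of $X_Q$ lies on $R(x_s)$ or on the default route from the head of one of these traversals. The size bound follows.

Suppose that $f_Q$ is positive on a non-preferred traversal leaving a non-critical pair $x$. Extend this traversal to a path $W$ that carries flow and ends at a sink pair. No traversal of $R(x)$ is exposed, so none is blocked. By Lemma 7, we can move some flow from $W$ to $R(x)$.

This keeps the value and does not raise the cost. It raises the flow on no non-preferred traversal and lowers it on at least one. The new flow is better than $f_Q$, a contradiction. Hence $f_Q$ leaves non-critical pairs only by preferred traversals, and its support lies in $X_Q$. ■

### C. The Minimum Cost Maximum Flow Algorithm

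**Algorithm 2: Solve Problem 1**

**Input:** the network, scaled so that $c_{\min}=1$. **Output:** a minimum cost maximum flow.

1. Set $F=1$.
2. Set $Q=\emptyset$.
3. Compute $f=f_Q$ by Algorithm 1.
4. If $f$ is infeasible, consider every arc $e$ and time $\tau$ with $f_e(\tau)>c_e(\tau)$. Among the traversals holding $e$ at $\tau$, add one with the largest flow to $Q$. After all these additions, go to Step 3.
5. If $Val(f)=F$, double $F$ and go to Step 2. Otherwise, return $f$.

Only finitely many times need to be examined. On each arc, take the capacity breakpoints and the endpoints of the holding intervals from $X_Q$ and $Q$. They divide the time axis into points and open intervals. On each part, the capacity, the guarded status and the set of holding traversals of $X_Q$ are constant.

**Example 2.** Take Example 1 with $F=2$. The first round gives $y_2=2$, and the three traversals of this route enter $Q$. They enforce $y_2+y_4\le1$ and $y_2+y_3\le1$. The second round gives $y_3=y_4=1$, which overloads $(v,v_d)$ during $[4,9/2]$. The next addition enforces $y_3+y_4\le1$. The third round returns $y_2=y_3=y_4=1/2$.

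## IV. Correctness and Complexity

Call a pair or a traversal *heavy* in a flow if at least $1/D$ units pass through it. Both ends of a heavy traversal are heavy. Since capacities are at least 1, (B1) gives
$$f_e(\tau)\ge c_e(\tau)\ \Longrightarrow\ \text{some heavy traversal holds }e\text{ at }\tau.\tag{2}$$

In a network with cycles, one unit can make exponentially many traversals before the deadline. A bound on the flow value alone therefore does not bound the number of heavy traversals. The next theorem shows that optimality does.

**Theorem 9.** *For every $Q$, the flow $f_Q$ has at most $2nFD^2$ heavy pairs at each node $v\ne v_d$. Consequently, it has at most $H=2mnFD^2$ heavy traversals.*

*Proof:* Write $f=f_Q$ and fix a path decomposition of $f$. We divide the live times at $v$ into bands, and show that heavy times occur only near the two ends of a band.

*Step 1: the bands.* Put $J=\lfloor D\cdot Val(f)\rfloor\le DF$ and $\theta_0=-\infty$. For $1\le j\le J$, let $\theta_j$ be the first time by which at least $j/D$ units have reached the sink. Then
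$$\text{less than }1/D\text{ arrives in the open interval }(\theta_{j-1},\theta_j).\tag{3}$$
Also, less than $1/D$ arrives after $\theta_J$, so every heavy pair has level at most $\theta_J$.

Fix $v\ne v_d$ and $j$. Let $z_1<\dots<z_r$ be the live times at $v$ whose levels lie in $(\theta_{j-1},\theta_j]$. It suffices to prove that only the first $nD$ and the last $nD$ of them can be heavy. Suppose instead that $(v,z_p)$ is heavy and
$$nD<p\le r-nD.\tag{4}$$

*Step 2: a family of parallel trips.* Let $P$ be a fastest simple path from $(v,z_r)$. Denote its nodes by $v_0=v,\dots,v_k=v_d$ and its arcs by $e_1,\dots,e_k$, where $k\le n-1$. Let $z_q^i$ be the time at $v_i$ when $P$ is started at $z_q$. By FIFO,
$$z_1^i\le\dots\le z_r^i\quad\text{for all }i,\qquad z_r^k\le\theta_j\le T.$$
Thus every $z_q$ starts a trip along $P$.

Call $i\in\{0,\dots,k\}$ *good* if there is a heavy pair $(v_i,t)$ with
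$$z^i_{p-iD}\le t\le z^i_{p+iD}.\tag{5}$$
These indices are in range by (4), and 0 is good. Take the largest good $i$ and a heavy pair $x=(v_i,t)$ satisfying (5). Let $R$ follow the rest of $P$ from $x$, and let $\theta$ be its arrival time. By FIFO,
$$\theta\le z^k_{p+iD}\le\theta_j.\tag{6}$$
In particular, $R$ is a path of $X$. It is empty if $i=k$.

*Step 3: $R$ has no blocked traversal.* Suppose that $(e_l,s)$ is a blocked traversal of $R$, where $i<l\le k$. By (2), some heavy traversal $(e_l,s')$ holds $e_l$ at a time $\tau\in I_{e_l}(s)$. Since $b_{e_l}$ is nondecreasing, every entry time between $s$ and $s'$ also holds $e_l$ at $\tau$. By (5) and FIFO,
$$z^{l-1}_{p-iD}\le s\le z^{l-1}_{p+iD}.$$

If $s'<z^{l-1}_{p-(i+1)D}$, the $D+1$ trips with indices $p-(i+1)D,\dots,p-iD$ all enter $e_l$ between $s'$ and $s$. This contradicts (B1) for the path $e_1\cdots e_l$. The same argument excludes $s'>z^{l-1}_{p+(i+1)D}$. Applying $a_{e_l}$ and using $l\ge i+1$, we obtain
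$$z^l_{p-lD}\le a_{e_l}(s')\le z^l_{p+lD}.$$
The pair $(v_l,a_{e_l}(s'))$ is heavy, so $l$ is good. This contradicts the choice of $i$.

*Step 4: the contradiction.* By (5), the monotonicity of levels and (1),
$$\lambda(x)\ge\lambda(v_i,z^i_{p-iD})\ge\lambda(v,z_{p-iD})>\theta_{j-1}.$$
So the paths of the decomposition through $x$ all arrive after $\theta_{j-1}$. Together they carry at least $1/D$. By (3), one of them arrives at $\theta_j$ or later. Let $W$ be its part from $x$ onward.

If $\theta<\theta_j$, Step 3 and Lemma 7 let us lower the cost by moving flow from $W$ to $R$. This is impossible, so $\theta=\theta_j$. By (6) and FIFO, all trips along $P$ with indices $p+iD,\dots,r$ end at $\theta_j$. By (4) and $i\le n-1$, there are at least $D+1$ of them. This contradicts (B2).

Each of the $J$ bands therefore has at most $2nD$ heavy times. A heavy traversal is determined by its arc and its heavy tail, which gives the bound $H$. ■

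**Lemma 10.** *For fixed $F$, Steps 3 and 4 of Algorithm 2 end with $f=f^*$ after at most $2DH+1$ rounds. Throughout, $|Q|\le2DH^2$.*

*Proof:* Let $B$ be the set of heavy traversals of $f^*$. Theorem 9 gives $|B|\le H$.

We first show that $f_B=f^*$. The flow $f^*$ is $B$-feasible, so otherwise $f_B$ is strictly better. Then $g=(1-\varepsilon)f^*+\varepsilon f_B$ is better than $f^*$ for $0<\varepsilon<1$. By (2), every capacity constraint that is tight for $f^*$ is guarded by $B$, so $g$ satisfies it. The other constraints have a positive minimum slack under $f^*$. Hence $g$ is feasible for small $\varepsilon$, and its value is at most $F$. This contradicts the definition of $f^*$.

Now consider one round. Since $f^*$ is $Q$-feasible, $f_Q$ is at least as good as $f^*$. If $f_Q$ is feasible, it therefore equals $f^*$.

Otherwise, $f_Q$ is strictly better than $f^*=f_B$, so it is not $B$-feasible. It overloads some arc $e$ at a time $\tau$ guarded by $B$. The traversal that Step 4 selects for $(e,\tau)$ is $B$-exposed. It was not in $Q$, because $f_Q$ respects capacities at times guarded by $Q$.

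Thus every unsuccessful round adds a new $B$-exposed traversal. By Lemma 8, there are at most $2D|B|\le2DH$ such rounds. By (2), every traversal added in a round is heavy in that round's flow. By Theorem 9, each round adds at most $H$ traversals. ■

**Theorem 11.** *For every FIFO network with positive capacities as in Definition 1, Algorithm 2 solves Problem 1 exactly in time polynomial in $N$, $\rho$ and $D$. It calls Algorithm 1 $O(mn\rho D^3)$ times, and each graph $X_Q$ has $O(m^3n^3\rho^2D^8)$ traversals.*

*Proof:* Feasible flows can be scaled down. By Lemma 10, the flow reaching Step 5 therefore has value $\min(F,\rho)$ and minimum cost for that value. The algorithm stops with an optimal flow at the first $F>\rho$, and this $F$ is at most $2\rho$. Summing the bound of Lemma 10 over the powers of two gives the number of calls. Lemmas 8 and 10 give the size of $X_Q$.

Building $X_Q$ takes polynomially many runs of Dijkstra's method. Every time value that occurs arises from $t_s$ by polynomially many evaluations of the functions $a_e$ and $b_e$. It therefore has polynomial size. The division of the time axis in Section III-C has polynomially many parts. It gives an explicit linear description of the $Q$-feasible flows on $X_Q$, and it implements Step 4.

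The best flow is found by minimizing the coordinates of the key one after another. Each minimization is over a face of the same rational polytope, so its optimum has polynomial size. Each is a linear program and can be solved in polynomial time [16]. ■

For occupancy capacities, long arcs do no harm if their capacities cannot bind. Let $U$ be the sum of $c_e(t_s)$ over the arcs leaving $v_s$. Call an arc *ample* if it is not a loop and its capacity is always at least $U$.

**Corollary 12.** *For networks as in Definition 1, Problem 1 can be solved:*

1. *in time polynomial in $N$ and $c_{\max}/c_{\min}$, if the network is strictly FIFO and has entry capacities;*
2. *in time polynomial in $N$, $\rho$, $\eta$ and $\Delta$ for occupancy capacities, if all live times are integers, every arc that is not ample has delay at most $\eta$, and no delay falls by more than $\Delta$ between any two times.*

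*Proof:* The first claim follows from Observation 5 and Theorem 11. For the second, give the ample arcs entry capacities. In both versions, feasible flows have value at most $U$, and a path of $X$ holds an ample arc at most once at any time. So the feasible flows are the same. Now Observation 5 gives $D\le\eta+n\Delta+1$. ■

Example 1 has $D=2$. For $D=1$, the successive shortest path approach of [13] can be made to work.

**Theorem 13.** *Suppose that $D=1$ and that the capacities are positive integers. Then Problem 1 has an integral solution, which can be found with $O(mF^*(F^*+m+n\log n))$ operations. Here an evaluation of $a_e(t)$ or of $u(e,t)=\min_{\tau\in I_e(t)}c_e(\tau)$ counts as one operation.*

*Proof:* No two traversals hold an arc at the same time. Feasibility therefore means $f(e,t)\le u(e,t)$, and Problem 1 is a static flow problem in $X$. Every residual path from $x_s$ to $(v_d,\theta)$ costs $\theta-t_s$. The successive shortest path method [1] finds an integral optimum in at most $F^*$ augmentations, whose arrival times are nondecreasing. It remains to find these paths without building $X$.

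Let $\Theta$ be the set of arrival times of the paths used so far. We maintain that both ends of every traversal with positive flow have levels in $\Theta$. Search the residual graph from $x_s$, but do not continue from sink pairs or from pairs whose level is outside $\Theta$. Call the pairs where the search stops *ends*. Every augmenting path contains an end, so the flow is maximum if there is none.

An end $x$ gives an augmenting path with arrival time $\lambda(x)$. Indeed, $R(x)$ is empty or carries no flow, and its capacities are positive. Hence $\lambda(x)$ is at least every element of $\Theta$.

If $x$ is not a sink pair, then $\lambda(x)$ exceeds every element of $\Theta$. By (1), no residual path from $x$ meets a pair that carries flow. Such a path uses only forward arcs and cannot arrive before $\lambda(x)$. Therefore an end of least level, followed by its default route, gives a shortest augmenting path. Augmenting and adding this level to $\Theta$ preserves the invariant.

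By Lemma 6, at most $mF^*$ traversals leave pairs whose levels ever enter $\Theta$. We create each of them once, computing the level of its head in $O(m+n\log n)$ operations. A pair is identified by its node and level, so matching heads against $\Theta$ takes $O(m(F^*)^2)$ comparisons in total. Each search takes $O(mF^*)$ further operations. ■

Next consider several commodities that share the capacities. Each has its own source, departure time, sink, deadline and, optionally, an upper bound on its value. We maximize the total value and then minimize the total cost. Let $X$ be the disjoint union of their time-expanded graphs, with each commodity stopping at its own sink. Define $D$ by counting the trips of all commodities together, and define $\rho$ from the total value.

**Theorem 14.** *If $G$ is an acyclic FIFO network with positive capacities, this fractional multicommodity problem can be solved exactly in time polynomial in $N$, $\rho$ and $D$.*

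*Proof:* Scale so that $c_{\min}=1$. Impose the individual upper bounds in every relaxation, and insert the individual values into the key after the cost. The key again determines the flow. Define levels and default routes separately for each commodity, and start Algorithm 1 from all source pairs.

Lemmas 6 and 7 apply within each commodity. In Lemma 8, we count pairs of a commodity and a level, and the term $+1$ becomes the number of commodities. Every path of $X$ has fewer than $n$ traversals, so a flow of total value at most $F$ has at most $nFD$ heavy traversals. This replaces Theorem 9. With $H=nFD$, the proofs of Lemma 10 and Theorem 11 apply, and the doubling stops with $F\le\max(1,2\rho)$. ■

Finally, each hypothesis of Theorem 11 is needed. The proof uses the standard subset-sum chain, as in [2]. Hardness of the kinds in parts 3 and 4 is known [2], [18]; we include these parts to record the values of the parameters.

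**Theorem 15.** *Computing $F^*$ is NP-hard on acyclic networks in each of the following cases:*

1. *constant delays, constant occupancy capacities in $\{1,2\}$, and $\rho\le2$;*
2. *constant delays, positive integer entry capacities, and $D=1$;*
3. *constant delays, entry capacities in $\{0,1\}$, $D=1$ and $F^*\le1$;*
4. *entry capacities equal to 1, $D=1$ and $F^*\le1$, with one arc that violates FIFO.*

*Proof:* Take a Subset Sum instance with positive integers $\alpha_1,\dots,\alpha_r$ and target $S\ge1$. Use nodes $u_0=v_s,u_1,\dots,u_r,v_d$, and let $t_s=0$. Join $u_{i-1}$ to $u_i$ by two *chain arcs* with delays $1$ and $1+\alpha_i$. Add the arc $e=(u_r,v_d)$. The possible arrival times at $u_r$ are the numbers $r+\sigma$, where $\sigma$ is a subset sum.

*Case 1.* Give the chain arcs capacity 2. Let $c_e=1$, $w_e=S-\frac12$ and $T=r+2S-\frac12$. Only sums $\sigma\le S$ meet the deadline. All flow with $\sigma\le S-1$ holds $e$ at time $r+S-1$, so it totals at most 1. The sum $\sigma=S$ carries at most one more unit, and its holding interval is disjoint from that of $\sigma=0$. Thus $F^*=2$ if $S$ is a subset sum, and $F^*=1$ otherwise.

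In the remaining cases, let $T=r+S+1$.

*Case 2.* Let $w_e=1$ and $K=2^r+1$. Give the chain arcs capacity $K$. Let $c_e$ be 1 before time $r+S$ and $K$ from then on. If $S$ is a subset sum, then $F^*\ge K$. Otherwise $F^*\le2^r$.

*Case 3.* Let $w_e=1$ and give the chain arcs capacity 1. Let $c_e$ be 0 before time $r+S$ and 1 from then on.

*Case 4.* Let all capacities be 1, and let $w_e(t)=1+2\max(0,r+S-t)$.

In Cases 3 and 4, flow can use $e$ and meet the deadline only by entering at time $r+S$. Hence $F^*=1$ if $S$ is a subset sum, and $F^*=0$ otherwise. In Cases 2–4, distinct trips along a path are at distinct times at every position, so $D=1$. ■

## V. Conclusion

In a FIFO network with positive capacities, one departure time and no waiting, a fractional minimum cost maximum flow can be computed exactly without a time grid. The running time is polynomial in the input length, the relative flow value $\rho$ and the bunching number $D$. It is not polynomial on all instances, since either parameter can be exponentially large. Theorem 15 shows that a dependence on both is unavoidable unless P = NP.

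The exponents in Theorem 11 are large, and we have not tried to optimize them. Theorem 9 uses the common sink when it passes from a blocked route to the flow that blocks it. We leave open whether a similar algorithm exists for several commodities in networks with cycles.
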